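\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal convergence rates for the mean-field Best Response flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the speed of the Mean-Field Best Response flow with learning rate $\alpha$ in entropy-regularized convex-concave games. For square-integrable initial densities the Nikaid\^o--Isoda error is $\mathcal O(e^{-2\alpha t})$, which doubles the known exponent. For bilinear games we find the exact order of this error from every initial condition of finite entropy. For arbitrary initial measures we find the worst-case total variation error, up to absolute constants, jointly in time and in the regularization parameter.
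\end{abstract}
\maketitle

\section{Introduction}
Min-max games over probability measures are a standard model for adversarial training, see e.g.\ \cite{DE}. Lascu, Majka and Szpruch \cite{LMS} proposed to solve their entropy-regularized versions by the \emph{Mean-Field Best Response} (MF-BR) flow. They proved that, from initial conditions of finite entropy, the duality gap, the relative entropy to the equilibrium and the squared total variation distance are $\mathcal O(e^{-\alpha t})$, where $\alpha$ is the learning rate.

This paper shows that the flow is faster, and finds its optimal rates. In entropy, the rate depends on the tails of the initial density. In total variation, the exponent can be doubled for every initial condition, with a prefactor that is polynomial in time and in the inverse of the regularization parameter.

\subsection{Notation and setup}
Fix Borel sets $\X,\Y\subseteq\mathbb R^d$, reference probability measures $\pi\in\cP(\X)$, $\rho\in\cP(\Y)$, and $\sigma>0$. Given a convex-concave function $F$ on $\cP:=\cP(\X)\times\cP(\Y)$, consider the game
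\begin{equation}\label{eq:game}
\min_\nu\max_\mu V^\sigma(\nu,\mu),\qquad V^\sigma(\nu,\mu):=F(\nu,\mu)+\frac{\sigma^2}{2}\big(\KL(\nu|\pi)-\KL(\mu|\rho)\big).
\end{equation}
We regard a pair $m=(\nu,\mu)\in\cP$ as a measure of mass $2$ on the disjoint union $\X\sqcup\Y$, and put $\lambda:=(\pi,\rho)$. Thus $\KL(m|m')$ and $\chi^2(m|m')$ are sums over the two players. We write $\langle f,\xi\rangle=\int f\,\dd\xi$, and $\|\xi\|$ is the total variation norm of a signed measure. Then
\[
\|m-m'\|=2\operatorname{TV}(\nu,\nu')+2\operatorname{TV}(\mu,\mu')\le4,
\]
and Pinsker's inequality gives $\|m-m'\|^2\le4\KL(m|m')$. We say that $m$ has \emph{finite entropy} if $\KL(m|\lambda)<\infty$. For such $m$ the Nikaid\^o--Isoda error is
\[
\NI(m):=\sup_{m'}\big(V^\sigma(\nu,\mu')-V^\sigma(\nu',\mu)\big),
\]
where $m'=(\nu',\mu')$ ranges over pairs of finite entropy. A \emph{mixed Nash equilibrium} (MNE) is a pair with $\NI(m)=0$. We call $F$ \emph{bilinear} if $F(\nu,\mu)=\iint f\,\dd\nu\,\dd\mu$ with $f$ bounded and measurable. The letters $c,C$ denote positive absolute constants that may change from line to line.

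\subsection{Mean-field best response dynamics}
The best response to $m\in\cP$ is the pair of probability measures $B(m)=(\Psi_\sigma(m),\Phi_\sigma(m))$ given by
\begin{equation}\label{eq:B}
\Psi_\sigma(m)\propto\exp\Big(-\frac2{\sigma^2}\frac{\delta F}{\delta\nu}(m,\cdot)\Big)\pi,\qquad
\Phi_\sigma(m)\propto\exp\Big(\frac2{\sigma^2}\frac{\delta F}{\delta\mu}(m,\cdot)\Big)\rho .
\end{equation}
The MF-BR flow with learning rate $\alpha>0$ is
\begin{equation}\label{eq:flow}
\dot m_t=\alpha\big(B(m_t)-m_t\big).
\end{equation}
The analysis of \cite{LMS} rests on the Lyapunov function $H(m):=\KL(m|B(m))$. When $F$ has bounded first and second flat derivatives, \cite[Theorem 2.3]{LMS} states that
\begin{equation}\label{eq:old}
\tfrac2{\sigma^2}\NI(m_t)\le H(m_t)\le e^{-\alpha t}H(m_0).
\end{equation}

\subsubsection{Sketch of the convergence proof}
Let $\alpha=1$. We study the rescaled velocity $z_t=e^t\dot m_t$. Convexity-concavity makes the evolution of $z_t$ dissipative in the $L^2$ norm with weight $1/B(m_t)$, up to an error caused by the motion of the weight. There are two obstacles. First, this error is initially large. We get past the initial phase with a version of $H$ from which the initial condition has been subtracted, and which is therefore always finite. Second, the weighted norm of $z_t$ can be infinite, or exponentially large in $\sigma^{-2}$. We therefore split $z_t$ into a fixed part, measured in total variation, and a moving part, measured in $L^2$. The fixed part acts only as a forcing term, and the rates follow by optimizing the splitting.

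\subsection{Our contribution}
Let $\kappa\ge1$ bound the Lipschitz constant of the flat derivatives of $2F/\sigma^2$. Under assumptions weaker than those of \cite{LMS}, we prove the following.
\begin{itemize}
\item The quantities in \eqref{eq:old} are $o(e^{-\alpha t})$ whenever $H(m_0)<\infty$. They are $\mathcal O(e^{-p\alpha t})$ if $\dd m_0/\dd\lambda\in L^p(\lambda)$ with $1<p\le2$. This follows from one estimate (Theorem \ref{thm:ent}), which is two-sided for every bilinear game.
\item From every initial condition, including singular ones,
\[
\|m_t-m^*\|\le C\kappa^2(1+\alpha t)e^{-\alpha t},
\]
where $m^*$ is the MNE. The rate that follows from \eqref{eq:old} is $e^{-\alpha t/2}$.
\item A refinement of the last bound (Theorem \ref{thm:tv}) is optimal up to an absolute constant, for all $t\ge0$ and all $\kappa$ above an absolute threshold (Theorem \ref{thm:low}).
\end{itemize}

\subsection{Related works}
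\subsubsection{Best response and fictitious play dynamics}
For unregularized zero-sum games, the bound $e^{-\alpha t}$ on the duality gap is due to Harris \cite{Har} and to Hofbauer and Sorin \cite{HSo}. Ghosh \cite{Gho} treats many further classes of finite-dimensional concave games. With finitely many strategies, \eqref{eq:flow} is the logit dynamic, and $H$ is the Lyapunov function of \cite{HH,HSa}. For a fixed matrix game, the asymptotic exponent $2\alpha$ follows from the classical linearization at the equilibrium, cf.\ \cite{HH}, and we claim no novelty for it. That argument does not give bounds uniform in the game, and its conclusion fails for general initial densities (Corollary \ref{cor}). Lahkar and Riedel \cite{LR} proved qualitative convergence for continuous strategy sets and bounded densities.

The single-player case of \eqref{eq:old} is due to Chen, Ren and Wang \cite[Theorem 10]{CRW}. Kim et al.\ \cite{Kim} discretized the MF-BR flow and obtained the exponent of \eqref{eq:old} up to discretization errors. Lascu and Majka \cite{LM} removed convexity by a contraction argument, which requires large $\sigma$. To our knowledge, \eqref{eq:old} has remained the best global estimate for general $\sigma$.

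\subsubsection{Langevin dynamics for games}
Lu and Monmarch\'e \cite{LuM} proved exponential convergence of time-averaged Langevin dynamics. Seo et al.\ \cite{Seo} and Wang and Chizat \cite{WC} proved local convergence of Langevin descent-ascent. The sharp rates in \cite{WC} also come from monotonicity in a weighted Hilbert norm. They concern a different flow, started in a small $\chi^2$-neighbourhood of the equilibrium.

\section{Main results}
We work under two assumptions. Both follow from those of \cite{LMS}, see Appendix \ref{app:B}.

\begin{assumption}[Convexity-concavity]\label{A1}
For every $m=(\nu,\mu)\in\cP$, the flat derivatives $\frac{\delta F}{\delta\nu}(m,\cdot)$ and $\frac{\delta F}{\delta\mu}(m,\cdot)$ exist and are bounded measurable functions. For all $(\nu',\mu')\in\cP$,
\[
F(\nu',\mu)-F(m)\ge\Big\langle\frac{\delta F}{\delta\nu}(m,\cdot),\nu'-\nu\Big\rangle,\quad
F(\nu,\mu')-F(m)\le\Big\langle\frac{\delta F}{\delta\mu}(m,\cdot),\mu'-\mu\Big\rangle .
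\]
\end{assumption}

\begin{assumption}[Lipschitz flat derivatives]\label{A2}
Write $\operatorname{osc}f=\sup f-\inf f$. There is $L\ge0$ such that, for all $m,m'\in\cP$,
\[
\operatorname{osc}\Big(\frac{\delta F}{\delta\nu}(m,\cdot)-\frac{\delta F}{\delta\nu}(m',\cdot)\Big)\le L\|m-m'\|,
\]
and the same holds for $\frac{\delta F}{\delta\mu}$. We fix a number $\kappa\ge\max\{1,2L/\sigma^2\}$.
\end{assumption}

\begin{proposition}[Existence of the flow and of the MNE]\label{prop}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $m_0\in\cP$, equation \eqref{eq:flow} has a unique solution in $\cP$ that is $C^1$ in total variation. The game \eqref{eq:game} has a unique MNE $m^*$, and $B(m^*)=m^*$.
\end{proposition}

The first theorem compares the flow with the one in which the best response is frozen at its initial value. The error of the frozen flow at time $t$ is $D(\alpha t)$, where
\[
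D(r):=\KL\big((1-e^{-r})B(m_0)+e^{-r}m_0\,\big|\,B(m_0)\big).
\]

\begin{theorem}[Sharp rate in $\KL$ and $\NI$]\label{thm:ent}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $m_0$ have finite entropy. Then, for all $t\ge0$,
\[
\KL(m_t|m^*)\le\tfrac2{\sigma^2}\NI(m_t)\le H(m_t)\le\min\big\{e^{-\alpha t}H(m_0),\ e^{C\kappa}D(\alpha t)\big\}.
\]
If $F$ is bilinear, then also $\KL(m_t|m^*)\ge c_\kappa D(\alpha t)$, with $c_\kappa>0$ depending only on $\kappa$.
\end{theorem}

\begin{corollary}[Explicit exponents]\label{cor}
In the setting of Theorem \ref{thm:ent}, let $f_0=\dd m_0/\dd\lambda$.
\begin{enumerate}
\item[(i)] $H(m_t)=o(e^{-\alpha t})$ as $t\to\infty$.
\item[(ii)] If $f_0\in L^p(\lambda)$ with $1<p\le2$, then $H(m_t)=\mathcal O(e^{-p\alpha t})$. For $p=2$,
\[
\tfrac2{\sigma^2}\NI(m_t)\le H(m_t)\le e^{C\kappa}\chi^2(m_0|B(m_0))\,e^{-2\alpha t}.
\]
\item[(iii)] Let $F$ be bilinear. Then $\NI(m_t)=\mathcal O(e^{-2\alpha t})$ if and only if $f_0\in L^2(\lambda)$, and $\liminf_{t\to\infty}e^{2\alpha t}\NI(m_t)>0$ unless $m_0=m^*$. If $f_0$ lies in no $L^p(\lambda)$ with $p>1$, then $\NI(m_t)$ is not $\mathcal O(e^{-p\alpha t})$ for any $p>1$.
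\end{enumerate}
\end{corollary}

In total variation we need no condition on $m_0$. For $r\ge0$ put $s=(r-3\log\kappa)_+$ and
\[
R(\kappa,r):=\min\Big\{1,\ \ \sqrt\kappa\,e^{-r/2},\ \ \kappa(1+s)\Big(1+\frac{\kappa}{\log(e+s)}\Big)e^{-r}\Big\}.
\]

\begin{theorem}[Rate in total variation]\label{thm:tv}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $m_0\in\cP$ and $t\ge0$,
\[
\|m_t-m^*\|\le C\,R(\kappa,\alpha t).
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:low}
There is an absolute constant $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$, $\sigma,\alpha>0$ and $t\ge0$, there are a game satisfying Assumptions \ref{A1} and \ref{A2} with $2L/\sigma^2\le\kappa$, and an initial condition, such that
\[
\|m_t-m^*\|\ge c\,R(\kappa,\alpha t).
\]
They can be chosen to satisfy all the hypotheses of \cite[Theorem 2.3]{LMS}.
\end{theorem}

\begin{remark}
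Taking $\Y$ to be a point gives the same upper bounds for entropic fictitious play in convex mean-field optimization, which improves \cite[Theorem 10]{CRW}. The fictitious play flow of \cite[Remark 2.6]{LMS} is $t\mapsto m_{\log t}$. Its error is therefore $\mathcal O(t^{-\alpha}\log t)$ in total variation from any initial condition, and $\mathcal O(t^{-2\alpha})$ in $\NI$ when $f_0\in L^2(\lambda)$.
\end{remark}

\begin{remark}
The constant in Theorem \ref{thm:ent} must be exponential in $\kappa$. Let $S(r)=1/(1+e^{-r})$, $\delta=S(-\kappa)$, $\X=\{-1,1\}$ and $\Y=\{0,1\}$, with $\pi$ uniform and $\rho(\{1\})=\delta$. Let $g,q$ be the means of $\nu,\mu$, and take $F=\frac{\sigma^2}2\kappa g(q-\delta)$, so that $m^*=\lambda$. Start from $g=1$, $q=\delta$, with $\alpha=1$. Both components of $B(m_0)$ are uniform, so $D(t)\le2e^{-2t}$. Since $g_t\ge1-2t$, we have $\dot q+q=S(\kappa(g-1))\ge S(-2)$ on $[0,1/\kappa]$, and hence $q_t\ge ce^{-t}/\kappa$ afterwards. For large $\kappa$ and $t=\kappa/2$ this gives $q_t\ge e^2\delta$, so
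$\KL(m_t|m^*)\ge q_t\ge c\kappa^{-1}e^{\kappa/2}D(t)$.
\end{remark}

\section{Proof of Theorem \ref{thm:ent}, Corollary \ref{cor} and Theorem \ref{thm:tv}}\label{sec:up}
By rescaling time, we assume from now on that $\alpha=1$. We first state four auxiliary results, which are proved in Appendix \ref{app:A}. Assumptions \ref{A1} and \ref{A2} are in force. Put $B_t=B(m_t)$ and
\[
z_t:=e^t\dot m_t,\qquad n_t:=e^{-t}B_0+\int_0^te^{-(t-r)}B_r\,\dd r\in\cP .
\]
Duhamel's formula gives $m_t=n_t-e^{-t}z_0$, so
\begin{equation}\label{eq:z}
z_t=z_0+e^t(B_t-n_t).
\end{equation}
Write $B(m)=e^{b(m)}\lambda$, where the bounded function $b(m)$ is defined at every point of $\X\sqcup\Y$ by \eqref{eq:B}. The first two inequalities in \eqref{eq:sand} below are those of \cite[Lemma 3.4]{LMS}.

\begin{lemma}\label{lem:basic}
For all $m,m'\in\cP$,
\begin{equation}\label{eq:b}
\sup|b(m)-b(m')|\le\kappa\|m-m'\|,\qquad\langle b(m)-b(m'),m-m'\rangle\le0,
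\end{equation}
with equality in the second relation if $F$ is bilinear. In particular $B(m)\le e^{4\kappa}B(m')$. If $m$ has finite entropy, then
\begin{equation}\label{eq:sand}
\KL(m|m^*)\le\tfrac2{\sigma^2}\NI(m)\le H(m)\le13\kappa^2\KL(m|m^*).
\end{equation}
\end{lemma}

\begin{lemma}[Entropy estimate for arbitrary initial conditions]\label{lem:glob}
For every $m_0\in\cP$,
\[
e^t\KL(n_t|B_t)\le\min\{16\kappa,\ 18\kappa^2\|z_0\|^2\},\qquad\|\dot m_t\|\le12\sqrt\kappa\,e^{-t/2},
\]
and $m_t\to m^*$ in total variation. If $m_0$ has finite entropy, then $H(m_t)\le e^{-t}H(m_0)$.
\end{lemma}

We set $t_0:=3\log\kappa$. Lemma \ref{lem:glob} gives
\begin{equation}\label{eq:length}
\frac\kappa2\int_{t_0}^\infty\|\dot m_t\|\,\dd t\le12 .
\end{equation}
For a signed measure $w\ll\lambda$ let $|w|_t^2:=\int(\dd w/\dd B_t)^2\,\dd B_t$.

\begin{lemma}[Energy estimate for the velocity]\label{lem:energy}
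Let $\xi$ be a finite signed measure such that $z_t-\xi$ has a density in $L^2(\lambda)$ for one, and hence by \eqref{eq:z} for every, $t\ge0$. Put $Y_t:=(|z_t-\xi|_t^2+\|\xi\|^2)^{1/2}$. Then $\|z_t\|\le2Y_t$ and, for $r\le t$,
\[
Y_t\le\exp\Big(\frac\kappa2\int_r^t\|\dot m_v\|\,\dd v\Big)\big(Y_r+2\kappa(t-r)\|\xi\|\big).
\]
If $F$ is bilinear, the inequality also holds with $Y_r$ and $Y_t$ exchanged.
\end{lemma}

\begin{lemma}\label{lem:psi}
The function $\psi(u)=|u|\log(1+|u|)$ has the following properties.
\begin{enumerate}
\item[(a)] $\frac12\min\{|u|,u^2\}\le\psi(u)\le u^2$ and $\psi(u+v)\le4\psi(u)+4\psi(v)$.
\item[(b)] Let $A>0$. If $|u|>A$, then $|u|\le\psi(u)/\log(1+A)$. If $|u|\le A$, then $u^2\le A\psi(u)/\log(1+A)$.
\item[(c)] If $m\ll m'$ in $\cP$ and $I=\int\psi(\frac{\dd m}{\dd m'}-1)\,\dd m'$, then $\frac12I\le\KL(m|m')\le2I$.
\end{enumerate}
\end{lemma}

In both proofs below, $\xi$ is chosen by cutting a density at a suitable height, as in real interpolation between $L^1$ and $L^2$.

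\begin{proof}[Proof of Theorem \ref{thm:ent}]
By Lemmas \ref{lem:basic} and \ref{lem:glob}, it suffices to compare $H(m_t)$ with $D(t)$.

\emph{Step 1: Propagation between times $0$ and $t$.} We claim that, for every $\xi$ as in Lemma \ref{lem:energy},
\begin{equation}\label{eq:prop}
Y_k\le\Theta\,(Y_i+t\|\xi\|)
\end{equation}
holds with $(i,k)=(0,t)$ and $\Theta=e^{C\kappa}$. Suppose first that $t\le t_0$. Since $n_t$ is an average of best responses, $|\dd n_t/\dd B_t-1|\le e^{4\kappa}$. By \eqref{eq:z}, Lemma \ref{lem:psi}(b),(c) and Lemma \ref{lem:glob},
\[
|z_t-z_0|_t^2\le2e^{4\kappa}e^{2t}\KL(n_t|B_t)\le36\kappa^5e^{4\kappa}\|z_0\|^2 .
\]
Also $|z_0-\xi|_t\le e^{2\kappa}|z_0-\xi|_0$ and $\|z_0\|\le2Y_0$. Hence $Y_t\le e^{C\kappa}Y_0$. For $t>t_0$, apply Lemma \ref{lem:energy} on $[t_0,t]$ and use \eqref{eq:length}. This proves the claim.

If $F$ is bilinear, then \eqref{eq:prop} also holds with $(i,k)=(t,0)$ and $\Theta=2\kappa\exp(12\kappa^{3/2})$. This follows from the last statement of Lemma \ref{lem:energy} and $\int_0^\infty\|\dot m_v\|\,\dd v\le24\sqrt\kappa$.

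\emph{Step 2: Transfer to the entropy.} For $\zeta\ll\lambda$ define
\[
N_r(\zeta):=\int\psi\Big(\frac{\dd\zeta}{\dd B_r}\Big)\dd B_r=\int\log\Big(1+\Big|\frac{\dd\zeta}{\dd B_r}\Big|\Big)\dd|\zeta| .
\]
Since $B_{r'}\le e^{4\kappa}B_r$, we have $N_r\le e^{4\kappa}N_{r'}$ for all $r,r'$. Let $(i,k)$ be either pair from Step 1, and put $N=N_i(e^{-t}z_i)$. Let $\xi$ be the restriction of $z_i$ to the set $\{|\dd z_i/\dd B_i|>e^t\}$. By Lemma \ref{lem:psi}(a),
\[
|z_i-\xi|_i^2\le2e^{2t}N,\qquad\|\xi\|\le2e^tN .
\]
Moreover $\|\xi\|\le\|z_i\|\le12\sqrt\kappa e^{t/2}$, so $\|\xi\|^2\le24\sqrt\kappa e^{3t/2}N$. As $1+t^2\le Ce^{t/2}$, \eqref{eq:prop} yields $Y_k^2\le C\kappa\Theta^2e^{2t}N$. Using Lemma \ref{lem:psi}(a) again,
\[
N_k(e^{-t}z_k)\le4N_k(e^{-t}\xi)+4e^{-2t}|z_k-\xi|_k^2\le(4e^{4\kappa}+C\kappa\Theta^2)\,N_i(e^{-t}z_i).
\]

\emph{Step 3: Conclusion.} By Lemma \ref{lem:psi}(c), $N_t(e^{-t}z_t)$ is within a factor $2$ of $H(m_t)$, and $N_0(e^{-t}z_0)$ is within a factor $2$ of $D(t)$. The pair $(0,t)$ gives $H(m_t)\le e^{C\kappa}D(t)$. For bilinear $F$, the pair $(t,0)$ and the last inequality of \eqref{eq:sand} give the lower bound.
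\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $f=\dd m_0/\dd B_0-1$. Since $b(m_0)$ is bounded, $f$ and $f_0$ have the same integrability. Up to a factor $2$, $D(t)$ equals $\int\psi(e^{-t}f)\,\dd B_0$.

The functions $e^t\psi(e^{-t}f)$ tend to zero and are dominated by $\psi(f)$, which proves (i). Part (ii) follows from $\sup_{u\ne0}\psi(u)/|u|^p<\infty$ and from $\KL\le\chi^2$. For (iii), note that $e^{2t}\psi(e^{-t}f)$ increases to $f^2$, and that $f=0$ a.e.\ only if $m_0=m^*$. The first two assertions then follow by monotone convergence. Finally, $D(t)\ge\frac14B_0(|f|>e^t)$. Thus $D(t)=\mathcal O(e^{-pt})$ forces $f\in L^{p'}(\lambda)$ for all $1\le p'<p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Lemma \ref{lem:glob} gives $\|m_t-m^*\|\le\min\{4,24\sqrt\kappa e^{-t/2}\}$. This settles the case $t\le t_0$, where the third term in $R$ exceeds the second.

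Let $t=t_0+s$ with $s\ge0$, and let $f=1-\dd n_{t_0}/\dd B_{t_0}$. Then $z_{t_0}=z_0+\kappa^3fB_{t_0}$. By Lemmas \ref{lem:glob} and \ref{lem:psi}(c), $\int\psi(f)\,\dd B_{t_0}\le32\kappa^{-2}$. Define $A$ by $1+A=e+s$, and take
\[
\xi=z_0+\kappa^3f\,\mathbf 1_{\{|f|>A\}}B_{t_0}.
\]
By Lemma \ref{lem:psi}(b),
\[
\|\xi\|\le4+\frac{32\kappa}{\log(e+s)},\qquad
|z_{t_0}-\xi|_{t_0}\le\Big(\frac{32\kappa^4A}{\log(1+A)}\Big)^{1/2}\le\frac{12\kappa^2(1+s)}{\log(e+s)},
\]
where we used $\log(1+A)\le A\le2(1+s)$. Lemma \ref{lem:energy} and \eqref{eq:length} now give
\[
\|z_{t_0+s}\|\le2e^{12}\big(Y_{t_0}+2\kappa s\|\xi\|\big)\le C\,\Gamma(s),\qquad\Gamma(s):=\kappa(1+s)\Big(1+\frac\kappa{\log(e+s)}\Big).
\]
This holds for every $s\ge0$. Since $\Gamma(s+r)\le(1+r)\Gamma(s)$,
\[
\|m_t-m^*\|\le\int_0^\infty e^{-t-r}\|z_{t+r}\|\,\dd r\le C\,\Gamma(s)e^{-t}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:low}}
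The game is built as a chain. The maximizer holds mass on events that are very rare at equilibrium. Each such mass displaces one mean of the minimizer, which in turn sustains the next mass in the chain. Each link halves the logarithmic rarity of the event and doubles the mass, approximately, so that little entropy is lost in the transfer. The last mass decays like $e^{-t}$ and drives the last mean at resonance. The links are provided by the next lemma, proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:link}
Let $\ell\ge1$, $0<\eps\le1$, $\gamma>0$ and $a=\ell/\gamma$. There is a $C^2$ function $W(g,u)$ on $\mathbb R^2$, convex in $g$ and concave in $u$, with $\nabla W(0,0)=0$ and second derivatives bounded by $4\gamma\ell/\eps$, such that
\begin{enumerate}
\item[(a)] $|\partial_uW|\le\ell+\eps$ everywhere, and $-\partial_uW\ge\ell$ if $g\ge a$ and $u\ge0$;
\item[(b)] $-\partial_gW\ge\min\{1,\gamma u\}$ if $g\le a$ and $u\ge0$.
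\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Step 1: Reduction.} Let $\kappa\ge e$ and $T\ge\log\kappa$. Put
\[
K=\min\{\kappa,(e^T/\kappa)^{1/2}\}\ge1,\qquad T_0=\log(\kappa K^2)\ge1,\qquad s=T-T_0 .
\]
Then $s=(T-3\log\kappa)_+$, and $K=\kappa$ if $s>0$. We will construct a game with $2L/\sigma^2\le C_1\kappa$, where $C_1\ge1$ is absolute, such that
\begin{equation}\label{eq:goal}
\|m_T-m^*\|\ge cK(1+s)\Big(1+\frac\kappa{\log(e+s)}\Big)e^{-T}.
\end{equation}
The right-hand side is at least $cR(\kappa,T)$. For $1\le T<\log\kappa$, the construction with $e^T$ in place of $\kappa$ gives $\|m_T-m^*\|\ge c$. For $T<1$ the game $F=0$ does the same. Finally, $R(C_1\kappa,T)\le C_1^2R(\kappa,T)$, because $(1+s)/\log(e+s)$ is increasing. So \eqref{eq:goal} implies the theorem with $\kappa_0=eC_1$.

\emph{Step 2: Parameters.} Let $\Lambda=\Lambda_0\log(e+s)$, where $\Lambda_0$ is a sufficiently large absolute constant. The constants $C$ and $C_1$ below do not depend on $\Lambda_0$. Let $J\ge1$ be the least integer with $\Lambda2^J\ge\log K$. Define $\ell_1=1$, $\ell_{j+1}=2(\ell_j+\Lambda j)$, and
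\[
\eps_j=2^{-j},\qquad\gamma_j=\frac{K}{4^j\ell_j},\qquad a_j=\frac{\ell_j}{\gamma_j},\qquad Q_j=\frac{256^j\Lambda^4}{K^2},
\]
the last one also for $j=0$. The recursion gives $\ell_j\le3\Lambda2^j$, whence
\begin{equation}\label{eq:par1}
2a_j/\gamma_j\le54\Lambda^3128^jK^{-2}\le\eps_jQ_{j-1}.
\end{equation}
If $J\ge2$, then $4\Lambda_0\le\Lambda2^J<2\log K$. In that case, for $j\le J$,
\begin{equation}\label{eq:par2}
a_j\le9(2\log K)^4/K\le\tfrac1{100},\qquad Q_j\le(2\log K)^8/K^2\le\tfrac1{100}.
\end{equation}
Recall that $S(r)=1/(1+e^{-r})$. Set $\delta_0=1/(2\kappa)$ and $\delta_J=e^{-\Lambda J}K^{-2}$. For $1\le j<J$, define $\delta_j$ by $S^{-1}(\delta_j)=S^{-1}(Q_j)-\Lambda j$. Then
\begin{equation}\label{eq:par3}
\delta_j\le2Q_je^{-\Lambda j}\le\eps_jQ_{j-1},\qquad1\le j\le J .
\end{equation}

\emph{Step 3: The game.} Let $\X=\{0,1\}\times\{-1,1\}^J$ and $\Y=\{0,1\}^J$. Denote the coordinate means of $\nu$ by $(p,g_1,\dots,g_J)$ and those of $\mu$ by $(q_1,\dots,q_J)$. Let $\pi$ and $\rho$ be the product measures with means $(\delta_0,0,\dots,0)$ and $(\delta_1,\dots,\delta_J)$. Put
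\[
u_1=q_1-\delta_1,\qquad u_j=(q_j-\delta_j)-\tfrac12(q_{j-1}-\delta_{j-1})\quad(2\le j\le J).
\]
With $W_j$ given by Lemma \ref{lem:link} for $(\ell_j,\eps_j,\gamma_j)$, define
\[
\frac2{\sigma^2}F(\nu,\mu)=\kappa(p-\delta_0)(q_J-\delta_J)+\sum_{j=1}^JW_j(g_j,u_j).
\]
This function is convex-concave. The second derivatives of $W_j$ are bounded by $4K2^{-j}$. Hence the bounds on all second partial derivatives of the right-hand side, as a function of the means, sum to at most $C\kappa$. Each mean is $1$-Lipschitz for $\|\cdot\|$, so $2L/\sigma^2\le C_1\kappa$. All first derivatives vanish at $\lambda$, so $m^*=\lambda$.

To place the example in the setting of \cite{LMS}, replace the points of $\X$ and $\Y$ by disjoint closed unit intervals and spread each mass uniformly. This does not change the flow of masses. The first and second flat derivatives are then bounded and continuous, and every piecewise constant initial density has finite entropy.

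Best responses are product measures. With $P_j=-\partial_uW_j(g_j,u_j)$, the means satisfy
\[
\dot p\ge-p,\qquad\dot g_j=-g_j+\tanh\big(-\partial_gW_j(g_j,u_j)\big),\qquad\dot q_j=-q_j+S\big(S^{-1}(\delta_j)+E_j\big),
\]
where $E_j=\frac12P_{j+1}-P_j$ for $j<J$ and $E_J=\kappa(p-\delta_0)-P_J$. We start from the product measures with $p=1$, $g_j=\min\{a_j,1\}$, $q_J=1$, and $q_j=Q_j$ for $j<J$.

By Lemma \ref{lem:link}(a),
\[
S^{-1}(\delta_J)+E_J\ge\log\delta_J+\kappa e^{-t}-\ell_J-1\ge\kappa e^{-t}-7\Lambda2^J .
\]
Thus $q_J\ge\frac12$ as long as the right-hand side is nonnegative. Since $\dot q_J\ge-q_J$ at all times,
\begin{equation}\label{eq:top}
q_J(t)\ge\min\{\tfrac12,M_Je^{-t}\},\qquad M_J:=\tfrac12\max\Big\{1,\frac\kappa{7\Lambda2^J}\Big\}.
\end{equation}
Define $M_{j-1}=2e^{-8\eps_j}M_j$ for $2\le j\le J$. Then
\[
M_1\ge2^{J-1}e^{-4}M_J\ge M:=e^{-9}(1+\kappa/\Lambda).
\]

\emph{Step 4: Transfer along the chain.} We show that
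\begin{equation}\label{eq:q1}
q_1(t)\ge\min\{\tfrac12K^{-2},Me^{-t}\}\qquad\text{for all }t\ge0 .
\end{equation}
For $J=1$ this follows from \eqref{eq:top}, so let $J\ge2$. For $1\le j\le J$ define $t_j$ by
\[
M_je^{-t_j}=\tfrac12e^{6\eps_j}Q_{j-1}.
\]
For $j<J$ we then have $M_je^{-t_{j+1}}=e^{-\eps_j}Q_j$, so $e^{t_j-t_{j+1}}=512e^{-7\eps_j}>1$. By \eqref{eq:par2}, $M_Je^{-t_J}<\frac12$. Hence $0<t_J<\dots<t_1$.

Call $r\ge0$ \emph{good} if, for every $j$, we have $u_j(t)>\eps_jQ_{j-1}$ whenever $0\le t<\min\{r,t_j\}$. The good times form a closed interval containing $0$. Let $r$ be good, and let $t<\min\{r,t_j\}$. If $g_j(t)\le a_j$, then Lemma \ref{lem:link}(b), \eqref{eq:par1} and \eqref{eq:par2} give $\dot g_j(t)\ge-a_j+\tanh(2a_j)>0$. So $g_j\ge a_j$ at all these times, and Lemma \ref{lem:link}(a) gives $\ell_j\le P_j\le\ell_j+\eps_j$.

Consequently $|E_j-\Lambda j|\le\eps_j$ for $j<J$ and $t<\min\{r,t_{j+1}\}$. Since $\log S$ is $1$-Lipschitz and $q_j(0)=Q_j$,
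\begin{equation}\label{eq:plateau}
e^{-\eps_j}Q_j\le q_j(t)\le e^{\eps_j}Q_j,\qquad j<J,\quad t\le\min\{r,t_{j+1}\}.
\end{equation}
Using $\dot q_j\ge-q_j$ after time $t_{j+1}$, we obtain
\begin{equation}\label{eq:qj}
q_j(t)\ge\min\{e^{-\eps_j}Q_j,M_je^{-t}\},\qquad j<J,\quad t\le r .
\end{equation}
Now take any $j$ with $r\le t_j$. By \eqref{eq:qj} or \eqref{eq:top}, $q_j(r)\ge M_je^{-t_j}$. If $j\ge2$, then \eqref{eq:plateau} gives $q_{j-1}(r)\le e^{2\eps_j}Q_{j-1}$. Together with \eqref{eq:par3}, this yields
\[
u_j(r)\ge\big(\tfrac12e^{6\eps_j}-\tfrac12e^{2\eps_j}-\eps_j\big)Q_{j-1}>\eps_jQ_{j-1}.
\]
By continuity, times slightly larger than $r$ are good. Therefore all times are good, and \eqref{eq:qj} with $j=1$ gives \eqref{eq:q1}.

\emph{Step 5: The last mass persists until time $T$.} We have
\[
e^{-9}\Lambda^{-1}K^{-2}\le Me^{-T_0}\le2e^{-9}K^{-2},\qquad\delta_1\le512\Lambda^4e^{-\Lambda}K^{-2}\le\tfrac14Me^{-T_0}.
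\]
So \eqref{eq:q1} gives $u_1\ge0$ on $[0,T_0]$ and $u_1(t)\ge\frac34Me^{-t}$ on $[T_0-1,T_0]$.

Suppose that $s>0$, so that $K=\kappa$. By \eqref{eq:b}, $B(m_t)\ge(1-C_1\kappa\|m_t-\lambda\|)\lambda$. Applying Theorem \ref{thm:tv} to our game, we get, for $t\in[T_0,T]$,
\[
\frac{\dd}{\dd t}(e^tu_1)\ge-C_1\kappa\delta_1e^t\|m_t-m^*\|\ge-C\delta_1\kappa^3(1+s).
\]
Since $(1+s)^2\le e^{\Lambda/2}$, the decrease of $e^tu_1$ after time $T_0$ is at most $C\kappa\Lambda^4e^{-\Lambda/2}\le M/4$. In all cases, therefore,
\[
u_1(t)\ge\tfrac12Me^{-t}\qquad\text{on }[T_0-1,T].
\]

\emph{Step 6: Resonance.} Recall that $\gamma_1=K/4$ and $a_1=4/K$. Since $u_1\ge0$ on $[0,T]$, Lemma \ref{lem:link}(b) shows that $g_1\ge0$ there. On $[T_0-1,T]$ consider
\[
h(t)=\frac{KM}{16}(1+t-T_0)e^{-t}.
\]
On this interval $h\le a_1$ and $KMe^{-t}\le1$, and $h(T_0-1)=0$. Whenever $g_1\le h$, Lemma \ref{lem:link}(b) gives
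\[
\dot g_1+g_1\ge\tanh(KMe^{-t}/8)\ge KMe^{-t}/16=\dot h+h .
\]
Hence $g_1\ge h$ on $[T_0-1,T]$. Thus $\|m_T-m^*\|\ge g_1(T)\ge\frac1{16}KM(1+s)e^{-T}$, which is \eqref{eq:goal}.
\end{proof}

\appendix
\numberwithin{equation}{section}
\section{Technical results and proofs}\label{app:A}

\subsection{Existence and entropy estimates}
We prove the next three results together, because we obtain the equilibrium as the limit of the flow. The entropy computation adapts those of \cite{CRW,LMS}.

\begin{proof}[Proof of Proposition \ref{prop} and Lemmas \ref{lem:basic} and \ref{lem:glob}]
\emph{Step 1: Properties of $b$.} On each of $\X$ and $\Y$, the function $b(m)-b(m')$ has oscillation at most $\kappa\|m-m'\|$. It cannot be everywhere positive or everywhere negative there, since best responses are probability measures. This gives the first part of \eqref{eq:b}. Assumption \ref{A1} gives
\begin{equation}\label{eq:cc}
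F(\nu,\mu')-F(\nu',\mu)\le\tfrac{\sigma^2}2\langle b(m),m'-m\rangle,
\end{equation}
with equality for bilinear $F$. Adding the same inequality with $m$ and $m'$ exchanged gives the second part of \eqref{eq:b}.

\emph{Step 2: The flow.} From $|e^x-e^y|\le\frac12|x-y|(e^x+e^y)$ we get $\|B(m)-B(m')\|\le2\kappa\|m-m'\|$. The set $\cP$ is convex and complete in total variation. Picard iteration for $m_t=e^{-t}m_0+\int_0^te^{-(t-r)}B(m_r)\,\dd r$ therefore yields a unique global $C^1$ solution in $\cP$.

The function $b_t=b(m_t)$ is jointly measurable, and Lipschitz in $t$ uniformly in space. By Fubini's theorem, for a.e.\ $t$ the derivative $\dot b_t$ exists $(\lambda+m_0)$-a.e. All the measures $m_t$ and $\dot m_t$ are absolutely continuous with respect to $\lambda+m_0$. Apply \eqref{eq:b} to $m_{t+h}$ and $m_t$, divide by $|h|$ and $h^2$ respectively, and let $h\to0$. By dominated convergence, for a.e.\ $t$,
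\begin{equation}\label{eq:bdot}
|\dot b_t|\le\kappa\|\dot m_t\|,\qquad\langle\dot b_t,\dot m_t\rangle\le0,
\end{equation}
with equality in the second relation for bilinear $F$.

\emph{Step 3: The modified Lyapunov function.} The $\lambda$-densities of $n_t$ and $B_t$ are bounded above and away from zero, and are Lipschitz in $t$ uniformly in space. So $\KL(n_t|B_t)$ is Lipschitz in $t$ and can be differentiated under the integral. We have $\dot n_t=B_t-n_t=\dot m_t-e^{-t}z_0$ and $\langle\dot b_t,B_t\rangle=0$. Hence, for a.e.\ $t$,
\begin{align*}
\frac{\dd}{\dd t}\KL(n_t|B_t)&=-\KL(n_t|B_t)-\KL(B_t|n_t)+\langle\dot b_t,B_t-n_t\rangle\\
&\le-\KL(n_t|B_t)-e^{-t}\langle\dot b_t,z_0\rangle .
\end{align*}
Let $\Delta=\sup_t\|m_t-m_0\|\le4$. Since $n_0=B_0$, integration gives
\[
e^t\KL(n_t|B_t)\le\langle b_0-b_t,z_0\rangle\le\kappa\Delta\|z_0\|\le16\kappa .
\]
By Pinsker's inequality,
\[
\|\dot m_t\|\le e^{-t}\|z_0\|+2(\kappa\Delta\|z_0\|)^{1/2}e^{-t/2}\le12\sqrt\kappa\,e^{-t/2}.
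\]
Integrating the first of these bounds gives
\[
\Delta\le\|z_0\|+4(\kappa\Delta\|z_0\|)^{1/2}\le\tfrac12\Delta+9\kappa\|z_0\| .
\]
Thus $\Delta\le18\kappa\|z_0\|$ and $e^t\KL(n_t|B_t)\le18\kappa^2\|z_0\|^2$. As $\|\dot m_t\|$ decays exponentially, $m_t$ converges to some $m^*\in\cP$ with $B(m^*)=m^*$.

\emph{Step 4: The equilibrium.} For $m,m'$ of finite entropy, \eqref{eq:cc} is equivalent to
\[
V^\sigma(\nu,\mu')-V^\sigma(\nu',\mu)\le\tfrac{\sigma^2}2\big(H(m)-\KL(m'|B(m))\big).
\]
This gives $\NI(m)\le\frac{\sigma^2}2H(m)$, so $m^*$ is an MNE. Taking $m=m^*$ gives $\NI(m')\ge\frac{\sigma^2}2\KL(m'|m^*)$, so the MNE is unique. Next,
\[
H(m)=\KL(m|m^*)+\langle b(m^*)-b(m),m-m^*\rangle+\KL(m^*|B(m)).
\]
The last term is at most $\langle b(m^*)-b(m),B(m^*)-B(m)\rangle\le2\kappa^2\|m-m^*\|^2$. Hence $H(m)\le\KL(m|m^*)+3\kappa^2\|m-m^*\|^2$, and Pinsker's inequality completes the proof of \eqref{eq:sand}.

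\emph{Step 5: Decay of $H$.} Let $m_0$ have finite entropy, and identify measures with their $\lambda$-densities. At each point, $h_t=m_t\log(m_t/B_t)-m_t+B_t$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. It satisfies
\[
\dot h_t=(B_t-m_t)\log(m_t/B_t)+\dot b_t\dot m_t\le-h_t+\dot b_t\dot m_t .
\]
Therefore $e^th_t\le h_0+\int_0^te^r\dot b_r\dot m_r\,\dd r$. Integrating against $\lambda$ and using \eqref{eq:bdot} gives $e^tH(m_t)\le H(m_0)$.
\end{proof}

\subsection{Auxiliary results}
\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $w_t=z_t-\xi$, identified with its $\lambda$-density. Note that $\xi\ll\lambda+m_0$. By the Cauchy--Schwarz inequality, $\|z_t\|\le\|\xi\|+\sqrt2|w_t|_t\le2Y_t$. By \eqref{eq:z}, $w_t-w_0$ is locally Lipschitz in $t$ uniformly in space, with $\dot w_t=e^t\dot b_te^{b_t}$. Hence $|w_t|_t^2=\int w_t^2e^{-b_t}\dd\lambda$ is locally Lipschitz, and for a.e.\ $t$
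\[
\frac{\dd}{\dd t}Y_t^2=2e^t\langle\dot b_t,z_t\rangle-2e^t\langle\dot b_t,\xi\rangle-\int\dot b_t\,w_t^2e^{-b_t}\,\dd\lambda .
\]
By \eqref{eq:bdot}, the first term is nonpositive, and it vanishes for bilinear $F$. The sum of the other two is bounded in absolute value by
\[
2\kappa\|z_t\|\|\xi\|+\kappa\|\dot m_t\|\,|w_t|_t^2\le4\kappa\|\xi\|Y_t+\kappa\|\dot m_t\|Y_t^2 .
\]
Apply Gronwall's inequality to $(Y_t^2+\eta)^{1/2}$ and let $\eta\downarrow0$. For bilinear $F$, the same argument applies backwards in time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
On $(0,\infty)$, $\log(1+u)$ increases and $\log(1+u)/u$ decreases from $1$. This gives (b), the first part of (a), and $\psi(2u)\le4\psi(u)$. The last bound implies the second part of (a).

For (c), write $\KL(m|m')=\int\phi(\frac{\dd m}{\dd m'}-1)\,\dd m'$ with $\phi(u)=(1+u)\log(1+u)-u$. For $u\ge0$, the inequalities $\frac{2u}{2+u}\le\log(1+u)\le u$ give $\frac12\psi\le\phi\le\psi$. For $-1\le u\le0$, both $\phi(u)$ and $\psi(u)$ lie in $[u^2/2,u^2]$.
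\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:link}]
Let $\eta=\eps/\gamma$ and $\bar a=a+\eta\le2a$. Let $\theta$ be the odd function with $\theta(r)=r$ on $[0,a]$ and $\theta(r)=a+\eta\tanh((r-a)/\eta)$ for $r\ge a$. It is $C^2$, with $|\theta|\le\bar a$, $0\le\theta'\le1$ and $|\theta''|\le1/\eta$. The function $\omega(r)=\bar a(|r|-|\theta(r)|)$ vanishes on $[-a,a]$ and is $C^2$, with $\omega''=\bar a|\theta''|$. Set
\[
W(g,u)=\gamma\big(\omega(g)-\omega(u)-\theta(g)\theta(u)\big).
\]
Then $\partial_g^2W$ and $-\partial_u^2W$ lie between $0$ and $2\gamma\bar a/\eta\le4\gamma\ell/\eps$, and $|\partial_g\partial_uW|\le\gamma$. Moreover,
\begin{align*}
-\partial_uW&=\gamma\big(\theta'(u)\theta(g)+(1-\theta'(u))\,\bar a\operatorname{sgn}u\big),\\
-\partial_gW&=\gamma\big(\theta'(g)\theta(u)-(1-\theta'(g))\,\bar a\operatorname{sgn}g\big).
\end{align*}
The first line is a convex combination of $\gamma\theta(g)$ and $(\ell+\eps)\operatorname{sgn}u$, which gives (a). For $g\le a$ the second line is at least $\gamma\theta(u)$. For $u\ge0$ this is at least $\min\{\ell,\gamma u\}$, which gives (b).
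\end{proof}

\section{Notation and definitions}\label{app:B}
A flat derivative of $F$ with respect to $\nu$ at $m=(\nu,\mu)$ is a bounded measurable function $\frac{\delta F}{\delta\nu}(m,\cdot)$ such that, for all $\nu'\in\cP(\X)$,
\[
\lim_{h\downarrow0}\frac{F(\nu+h(\nu'-\nu),\mu)-F(\nu,\mu)}h=\Big\langle\frac{\delta F}{\delta\nu}(m,\cdot),\nu'-\nu\Big\rangle .
\]
The derivative with respect to $\mu$ is defined in the same way. Both are unique up to additive constants, which affect neither our assumptions nor the best response.

Assumptions 1--3 of \cite{LMS} require convexity-concavity and uniform bounds on the first and second flat derivatives. They contain Assumption \ref{A1}. Integrating the second derivatives along segments gives Assumption \ref{A2}, with $L$ equal to twice the largest of the second-order bounds.
\end{document}
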